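\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{assum}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{objective}{Objective}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}

\title{\LARGE \bf Controller confidentiality for analytic systems under sensor attacks: the trade-off between stealth and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who knows the model of an asymptotically stable control loop tries to learn the controller's state. It reads the sensors with error at most $\delta$ and corrupts them with a signal of amplitude at most $\eps$ and duration at most $\tau$. For real-analytic loops with initial state in a box inside the region of attraction, we determine the minimax error on the initial controller state, up to a constant factor in $\delta$, from finitely many weighted Lie derivatives. No observability is assumed, and the factor is independent of $\delta$ and of all $\eps,\tau$ below fixed safe bounds. Almost every staircase probe with $4n+6$ steps, for a loop with $n$ states, matches all adaptive attacks in this sense. If the linearisation is Hurwitz and $\eps$ is small, one probe of fixed length also matches attacks that last forever. We deduce a necessary and sufficient condition for stealthy tracking of the controller's state in analytic loops. For robustly observable loops that are not analytic, one short probe still gives arbitrary accuracy and arbitrarily small state deviation when the readings are exact, although its amplitude need not be small.
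\end{abstract}

\section{Introduction} \label{sec:intro}

Anomaly detectors in control systems often compare the sensor data with a prediction stored in the controller. An adversary who knows the controller's state can therefore design false data that pass the test. This makes it important to know whether that state can be inferred from the sensors alone. For linear systems with Gaussian noise, the question was answered by Umsonst and Sandberg \cite{umsonst}.

Chong \cite{chong} treated nonlinear loops, using periodic probing and a robust observability notion from \cite{shim}. Her main result \cite[Theorem 1]{chong} assumes exact readings, and a probing duration and period that satisfy coupled inequalities. It gives any prescribed accuracy at the end of each probe. Between probes, the error bound exceeds the radius of the set of initial states, and stealth means that the state remains bounded. The theorem does not say whether its hypotheses are needed, whether repeated probing helps, or how much accuracy a given degree of stealth costs.

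The closest results on these questions concern analytic systems. Sussmann \cite{sussmann} proved that a generic input distinguishes every pair of states that some input distinguishes, and Sontag \cite{sontag} bounded the number of generic experiments needed for identification. Recent work of this kind includes \cite{alberti,boulle}, and \cite{carstea} derives H\"older stability from uniqueness. Andrieu et al.\ \cite{andrieu} constructed inputs that preserve observability under rescaling of their amplitude. They assume that the zero input already makes the system observable, in which case our adversary has no need to probe. Baranowski \cite{baranowski} found local minimax laws for a known input near singular sampling schedules. Adaptive experiments are known to gain little in linear problems \cite{traub}. To our knowledge, no earlier result compares one probe with all adaptive attacks on a nonlinear loop, uniformly as their amplitude and duration tend to zero.

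In this paper, we first strengthen the conclusion of \cite[Theorem 1]{chong} under a subset of its hypotheses. One probe gives any accuracy at all later times and keeps the state arbitrarily close to its attack-free trajectory (Proposition \ref{prop:robust}). Our main result, Theorem \ref{thm:main}, assumes analyticity and drops observability. It gives upper and lower bounds on the error that agree up to a constant factor in the noise level, for all amplitudes and durations below fixed safe bounds. One randomly drawn waveform, rescaled to fit, attains the upper bound. If the linearisation is Hurwitz and the amplitude is small, neither repetition nor unlimited listening gains more than a constant factor over a probe of fixed length. The constants depend on the loop and the waveform and are not explicit. We make no claim about computational cost.

The proof draws on several known ideas. The weighted Lie derivatives are modelled on the ball-box theorem \cite{nsw}. Ascending chains of ideals are a classical source of linear differential equations \cite{novikov}. Our dimension count follows \cite{sussmann,sontag}, with a tangency argument in the manner of \cite{krener}, and the rescaled waveform resembles the templates of \cite{andrieu}. The central estimator and the two-point lower bound are standard \cite{traub}. The step that gives uniform constants is to make amplitude and duration part of the state, and to count dimensions on the blow-up of the ideal of output differences.

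Section \ref{sec:prelim} collects notation and Section \ref{sec:problem} states the problem. Section \ref{sec:robust} treats robustly observable loops. Section \ref{sec:analytic} describes the probe for analytic loops, which is analysed in Section \ref{sec:main}. Section \ref{sec:conclude} concludes, and the longer proofs are in the Appendix.

\section{Preliminaries} \label{sec:prelim}

We write $|\cdot|$ for the infinity norm and its induced matrix norm, and $\|a\|_1=\int_0^\infty|a(t)|dt$. The classes $\mathcal{K}_\infty$ and $\mathcal{KL}$ are as in \cite{khalil}. The relation $A\asymp B$ means $A/C\le B\le CA$, with $C$ independent of $\eps$, $\tau$ and $\delta$. A \emph{box} is a product of compact intervals. For a box $B$, $\cO(B)$ is the ring of germs along $B$ of real-analytic functions. We use two published results.

\begin{enumerate}[(P1)]
\item The ring $\cO(B)$ is Noetherian \cite{frisch}.
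\item Call a set \emph{definable} if it is obtained from semialgebraic sets and graphs of analytic functions restricted to boxes by finitely many Boolean operations, products and projections. Then the following hold \cite{vddm}. The closure of a definable set is definable and has the same dimension. Definable maps do not raise dimension. A definable set with empty interior has measure zero. If a definable subset of $\R^k\times\R^l$ projects onto a subset of $\R^k$ with nonempty interior, then it contains the graph of a $C^1$ map on a nonempty open set.
\end{enumerate}

\section{Motivation and problem formulation} \label{sec:problem}

\subsection{Plant and controller models}
We use the model of \cite{chong},
\begin{align}
\dot x_p&=f_p(x_p,u), & y&=h(x_p)+a, \label{eq:plant}\\
\dot x_c&=f_c(x_c,y), & u&=\kappa(x_c,y), \label{eq:controller}
\end{align}
where all maps are locally Lipschitz and $a(t)\in\R^m$ is the attack. Let $x=(x_p,x_c)\in\R^n$, write $h(x)$ for $h(x_p)$, and put $f(x,y)=(f_p(x_p,\kappa(x_c,y)),f_c(x_c,y))$. The closed loop is
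\begin{equation} \label{eq:loop}
\dot x=F(x,a):=f(x,h(x)+a).
\end{equation}
Its solution from $x$ is $\phi(t,x,a)$, with controller component $\phi_c(t,x,a)$. The true sensor value is $\eta(t,x,a):=h(\phi(t,x,a))$. The initial state lies in $X:=\{x:|x|\le\Delta_x\}$, where $\Delta_x>0$.

\begin{assum}[Stability] \label{as:stable}
The origin of $\dot x=F(x,0)$ is asymptotically stable, and its region of attraction $\mathcal{R}$ contains $X$. \hfill$\Box$
\end{assum}

\subsection{Adversary model and objectives}

\begin{assum}[Adversary model] \label{as:adv}
The adversary knows $f_p,h,f_c,\kappa$, $X$ and a noise level $\delta\ge0$. It chooses $a$ and observes only a record $r$ with $|r(t)-h(x(t))|\le\delta$. \hfill$\Box$
\end{assum}

The noise affects only the adversary's record, and \cite{chong} corresponds to $\delta=0$. Let $\cA(\eps,\tau)$ be the set of measurable attacks with $|a(t)|\le\eps$ for $t<\tau$ and $a(t)=0$ for $t\ge\tau$. We call $(\eps,\tau)$ the \emph{budget} and allow $\tau=\infty$. A finite budget $(\bar\eps,\bar\tau)$ is \emph{safe} if all solutions from $X$ under attacks in $\cA(\bar\eps,\bar\tau)$ stay in one compact subset of $\mathcal{R}$ on $[0,\bar\tau]$.

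\begin{lem}[Safe budgets] \label{lem:safe}
Let Assumption \ref{as:stable} hold. If either of $\bar\eps,\bar\tau>0$ is given, then $(\bar\eps,\bar\tau)$ is safe when the other is small enough. For a safe budget there are a compact set $S$ and $\beta\in\mathcal{KL}$ such that $\phi(t,x,a)\in S$ and
\begin{multline} \label{eq:incr}
|\phi(t,x,a)-\phi(t,x',a')|\\ \le\beta(|x-x'|+\|a-a'\|_1,t)
\end{multline}
for all $t\ge0$, $x,x'\in X$ and $a,a'\in\cA(\bar\eps,\bar\tau)$. \hfill$\Box$
\end{lem}

A \emph{strategy} with budget $(\eps,\tau)$ assigns to each record $r$ on $[0,\tau]$ an attack $a[r]\in\cA(\eps,\tau)$, which depends causally on $r$, and an estimated trajectory $\hat x_c(\cdot)$. The record is \emph{$\delta$-compatible} with $x\in X$ if $|r(t)-\eta(t,x,a[r])|\le\delta$ on $[0,\tau]$. We require only that the strategy be well posed, in the sense that every $x\in X$ has a $0$-compatible record.

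Since the attack-free state tends to zero, asymptotic accuracy is achieved by $\hat x_c=0$. We therefore strengthen the objectives of \cite{chong} as follows, for prescribed $K,K_x>0$.

\begin{objective}[Tracking the controller's state] \label{ob:est}
For all $t\ge\tau$, $|\hat x_c(t)-x_c(t)|\le K$. \hfill$\Box$
\end{objective}

\begin{objective}[Maintaining stealth] \label{ob:stealth}
For all $t\ge0$, $|x(t)-\phi(t,x(0),0)|\le K_x$. \hfill$\Box$
\end{objective}

Both must hold for every initial state in $X$ and every compatible record. To compare different attacks we need a secret that does not depend on the attack, so we use the initial controller state. The \emph{error} of a strategy is the supremum of $|\hat x_c(0)-x_c|$ over $x=(x_p,x_c)\in X$ and records that are $\delta$-compatible with $x$. The \emph{minimax error} $E^*(\eps,\tau,\delta)$ is the infimum of this error over all strategies with budget $(\eps,\tau)$.

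\section{Closed-loop system \eqref{eq:loop} is robustly observable} \label{sec:robust}

The next definition retains the parts of \cite[Definition 2 and Assumption 3]{chong} that we need. The derivative bound is taken uniformly over initial states, as it is used there.

\begin{defn}[Robust observability] \label{def:ro}
The loop is \emph{$q$-robustly observable}, $q\ge1$, if there are $t^*>0$, $y^*\in C^{q+1}([0,t^*],\R^m)$ and $\rho\in\mathcal{K}_\infty$ with the following properties. For each initial state $x\in X$, the solution of $\dot x=f(x,y^*)$ exists on $[0,t^*]$. Its sensor value $\eta^*(t,x)$ has $q+1$ time derivatives, the last of which is bounded on $[0,t^*]\times X$. The vector $Y(x)$ of derivatives of orders $0,\dots,q$ at $t=0$ satisfies
\begin{equation} \label{eq:ro}
|x-x'|\le\rho(|Y(x)-Y(x')|),\quad x,x'\in X.
\end{equation}
\hfill$\Box$
\end{defn}

As in \cite{chong}, let the adversary overwrite $y$ with $y^*$, but only once, on $[0,\tau)$. It then chooses any $\hat x_0\in X$ with
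\begin{equation} \label{eq:fit}
|r(j\tau/q)-\eta^*(j\tau/q,\hat x_0)|\le\delta,\quad j=0,\dots,q.
\end{equation}
The true initial state is one such point. The estimate $\hat x(t)$ is the solution of the model from $\hat x_0$, with $y=y^*$ on $[0,\tau)$ and no attack afterwards.

\begin{prop} \label{prop:robust}
Let Assumptions \ref{as:stable} and \ref{as:adv} hold and let the loop be $q$-robustly observable. There are $\tau_0,C>0$ and $\beta\in\mathcal{KL}$ such that, for all $x(0)\in X$, $\tau\in(0,\tau_0]$, $\delta\ge0$ and $t\ge0$,
\begin{align}
|\hat x(t)-x(t)|&\le\beta\big(C\rho(C\tau+C\delta\tau^{-q}),t\big), \label{eq:ro_est}\\
|x(t)-\phi(t,x(0),0)|&\le\beta(C\tau,t). \label{eq:ro_stealth}
\end{align}
\hfill$\Box$
\end{prop}

For $\delta=0$, both objectives thus hold for any $K,K_x>0$ once $\tau$ is small. Conditions (i) and (ii) of \cite[Theorem 1]{chong} are not needed. However, $y^*$ must be found for the given loop, and it may differ greatly from the true sensor value. The next two sections remove both drawbacks for analytic loops.

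\section{Closed-loop system \eqref{eq:loop} is analytic} \label{sec:analytic}

\begin{assum}[Analyticity] \label{as:an}
The maps $f_p,h,f_c,\kappa$ are real analytic. \hfill$\Box$
\end{assum}

For a multi-index $\alpha$ with $m$ entries, let $F_\alpha(x)=\partial_a^\alpha F(x,0)/\alpha!$. A \emph{word} $w=\alpha_1\cdots\alpha_k$ has length $|w|=k$. Its weight $\|w\|$ is the sum of all entries of its letters. Put $L_wh=L_{F_{\alpha_1}}\cdots L_{F_{\alpha_k}}h$, where the empty word gives $h$. We write $x\sim x'$ if $L_wh(x)=L_wh(x')$ for all $w$.

\begin{defn}[Controller observability] \label{def:co}
The controller is \emph{observable on $X$} if $x,x'\in X$ and $x\sim x'$ imply $x_c=x_c'$. \hfill$\Box$
\end{defn}

Let $\cW_\ell$ be the finite set of words with $|w|\le\ell$ and $\|w\|\le\ell$. The integer $\ell$ will be fixed by Lemma \ref{lem:linear}. Define
\begin{align}
&D_{\eps,\tau}(x,x')=\max_{w\in\cW_\ell}\tau^{|w|}\eps^{\|w\|}|L_wh(x)-L_wh(x')|, \label{eq:D}\\
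&\omega_{\eps,\tau}(s)=\max\{|x_c-x_c'|:D_{\eps,\tau}(x,x')\le s\}, \label{eq:omega}
\end{align}
where the second maximum is over $x,x'\in X$. In \eqref{eq:D}, each differentiation costs a factor $\tau$ and each power of the attack costs a factor $\eps$.

The probe is a staircase with $N:=4n+6$ steps. Its shape is $\theta=(\theta_1,\dots,\theta_N)$, with $\theta_j=(v_j,s_j)$, taken from
\[
\Theta:=\big((-1,1)^m\times(0,1/N)\big)^N.
\]
Put $\sigma_0=0$ and $\sigma_j=s_1+\dots+s_j$. Let $v_\theta$ equal $v_j$ on $[\sigma_{j-1},\sigma_j)$ and zero from $\sigma_N$ on. The adversary applies
\begin{equation} \label{eq:probe}
a_\theta(t)=\eps v_\theta(t/\tau),
\end{equation}
samples the record at $t_j=\tau\sigma_j$, $j=1,\dots,N$, and forms the compact set
\[
X(r)=\{x\in X:\max_{j}|r(t_j)-\eta(t_j,x,a_\theta)|\le\delta\}.
\]
This set contains $x(0)$. The estimate is its central prediction
\begin{equation} \label{eq:central}
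\hat x_c(t)=\tfrac12\Big(\max_{x\in X(r)}\phi_c(t,x,a_\theta)+\min_{x\in X(r)}\phi_c(t,x,a_\theta)\Big),
\end{equation}
with extrema taken componentwise. We denote the error of this strategy by $E_\theta(\eps,\tau,\delta)$.

\section{Main result} \label{sec:main}

Throughout this section, Assumptions \ref{as:stable}--\ref{as:an} hold and $(\bar\eps,\bar\tau)$ is a fixed safe budget, with $S$ and $\beta$ from Lemma \ref{lem:safe}. We treat the two objectives in turn and combine them in Section \ref{sub:thm}.

\subsection{Objective 1: controller's state estimation}

No attack separates two states by much more than $D_{\eps,\tau}$, and one staircase achieves this separation for all pairs and all budgets up to $(\bar\eps,\bar\tau)$.

\begin{prop} \label{prop:sep}
There are an integer $\ell$, a constant $C_1$, an open set $\Theta_0\subset\Theta$ of full measure and constants $c_\theta>0$, $\theta\in\Theta_0$, such that the following hold for all $x,x'\in X$, $\eps\in(0,\bar\eps]$ and $\tau\in(0,\bar\tau]$.
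\begin{enumerate}[(a)]
\item For all $a\in\cA(\eps,\tau)$ and $t\in[0,\tau]$,
\[
|\eta(t,x,a)-\eta(t,x',a)|\le C_1D_{\eps,\tau}(x,x').
\]
\item For all $\theta\in\Theta_0$,
\[
\max_j|\eta(t_j,x,a_\theta)-\eta(t_j,x',a_\theta)|\ge c_\theta D_{\eps,\tau}(x,x').
\]
\end{enumerate}
If $\partial_xF(0,0)$ is Hurwitz, there are also $\eps_1\in(0,\bar\eps]$ and $C_2$ such that, for all $x,x'\in X$, $\eps\in(0,\eps_1]$ and $a\in\cA(\eps,\infty)$, the solutions exist for all time and
\begin{equation} \label{eq:forever}
\sup_{t\ge0}|\eta(t,x,a)-\eta(t,x',a)|\le C_2D_{\eps,\bar\tau}(x,x').
\end{equation}
\hfill$\Box$
\end{prop}

To prove this, we run two copies of the loop in the time $s=t/\tau$ and add the budget to the state. Let $d=2n+2$, $z=(x,x',\eps,\tau)\in\R^d$, $V=[-1,1]^m$ and
\begin{equation} \label{eq:G}
\frac{dz}{ds}=G(z,v):=\big(\tau F(x,\eps v),\tau F(x',\eps v),0,0\big).
\end{equation}
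An input $v(s)\in V$ corresponds to the attack $a(t)=\eps v(t/\tau)$. Put
\[
\Lambda_w(z)=\tau^{|w|}\eps^{\|w\|}\big(L_wh(x)-L_wh(x')\big).
\]
The empty word gives $H(z):=h(x)-h(x')$. The vector fields $G_\alpha=\partial_v^\alpha G(\cdot,0)/\alpha!$ equal $\tau\eps^{\|\alpha\|}(F_\alpha(x),F_\alpha(x'),0,0)$, so
\begin{equation} \label{eq:shift}
L_{G_\alpha}\Lambda_w=\Lambda_{\alpha w}.
\end{equation}
Let $\Lambda=(\Lambda_w)_{w\in\cW_\ell}$. Then $|\Lambda(z)|=D_{\eps,\tau}(x,x')$ on
\[
Z:=X\times X\times[0,\bar\eps]\times[0,\bar\tau].
\]
We need three lemmas, which are proved in the Appendix.

\begin{lem}[A linear equation for $\Lambda$] \label{lem:linear}
For every box $B\subset\R^d$ there are an integer $\ell$ and a matrix function $A$, analytic near $B\times V$, such that
\begin{equation} \label{eq:linear}
\frac{\partial\Lambda}{\partial z}(z)\,G(z,v)=A(z,v)\Lambda(z)
\end{equation}
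near $B\times V$. For every word $w$ there is also a constant $C_w$ with $|\Lambda_w|\le C_w|\Lambda|$ on $B$. \hfill$\Box$
\end{lem}

\begin{rem} \label{rem:indist}
If $x\sim x'$, then $\eta(t,x,a)=\eta(t,x',a)$ for every bounded attack, as long as both solutions exist. Indeed, apply Lemma \ref{lem:linear} to a box containing the relevant piece of the solution of \eqref{eq:G}. Along it, $\Lambda$ solves a linear equation with zero initial value. \hfill$\Box$
\end{rem}

From now on, $B$ is a fixed box whose interior contains $S\times S\times[0,\bar\eps]\times[0,\bar\tau]$. This fixes $\ell$ and $A$.

\begin{lem}[Generic staircases] \label{lem:generic}
There is an open set $\Theta_0\subset\Theta$ of full measure with the following property. For each $\theta\in\Theta_0$ there is $c_\theta>0$ such that every solution of \eqref{eq:G} with input $v_\theta$ and $z(0)\in Z$ satisfies
\[
\max_{1\le j\le N}|H(z(\sigma_j))|\ge c_\theta|\Lambda(z(0))|.
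\]
\hfill$\Box$
\end{lem}

\begin{lem}[Unlimited horizon] \label{lem:forever}
Let $\partial_xF(0,0)$ be Hurwitz. There are $\eps_1\in(0,\bar\eps]$ and $C_2$ with the following property. Every solution of \eqref{eq:G} with a measurable input in $V$ and $z(0)\in X\times X\times[0,\eps_1]\times\{\bar\tau\}$ exists for all $s\ge0$ and satisfies $|H(z(s))|\le C_2|\Lambda(z(0))|$. \hfill$\Box$
\end{lem}

Proposition \ref{prop:sep} now follows. Solutions of \eqref{eq:G} from $Z$ stay in $B$ for $s\in[0,1]$. Since $H$ is a block of $\Lambda$, equation \eqref{eq:linear} and Gronwall's inequality give (a) with $C_1=\exp(\max_{B\times V}|A|)$. Lemmas \ref{lem:generic} and \ref{lem:forever} are (b) and \eqref{eq:forever} in rescaled time.

\subsection{Objective 2: maintaining stealth}

Since $\|a_\theta\|_1\le\eps\tau$, inequality \eqref{eq:incr} gives
\begin{equation} \label{eq:stealth}
|\phi(t,x,a_\theta)-\phi(t,x,0)|\le\beta(\eps\tau,t),\quad t\ge0,
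\end{equation}
for $x\in X$, $\eps\le\bar\eps$ and $\tau\le\bar\tau$. The signal $y$ seen by the operator changes by at most $\eps+l_h\beta(\eps\tau,t)$, where $l_h$ is a Lipschitz constant of $h$ on $S$.

Consider a detector that compares a continuous function of $(x_c,y)$ with a threshold, and has a uniform positive margin on attack-free trajectories from $X$. By uniform continuity, it raises no alarm when $\eps$ is small.

\subsection{Achieving Objectives 1 and 2: optimal stealthy estimation} \label{sub:thm}

\begin{thm} \label{thm:main}
Let Assumptions \ref{as:stable}--\ref{as:an} hold, let $(\bar\eps,\bar\tau)$ be safe, and take $\ell$, $\Theta_0$ and, where it applies, $\eps_1$ from Proposition \ref{prop:sep}. For each $\theta\in\Theta_0$ there are $C\ge1$, $\hat\beta\in\mathcal{KL}$ and $K_0>0$ such that the following hold for all $\eps\in(0,\bar\eps]$, $\tau\in(0,\bar\tau]$ and $\delta\ge0$.
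\begin{enumerate}[(i)]
\item \emph{Stealth.} The probe \eqref{eq:probe} satisfies \eqref{eq:stealth}.
\item \emph{Optimal accuracy.}
\begin{align*}
\tfrac12\omega_{\eps,\tau}(\delta/C)&\le E^*(\eps,\tau,\delta)\\
&\le E_\theta(\eps,\tau,\delta)\le\tfrac12\omega_{\eps,\tau}(C\delta).
\end{align*}
In particular, $E_\theta(\eps,\tau,\delta/C^2)\le E^*(\eps,\tau,\delta)$.
\item \emph{Longer attacks.} If $\partial_xF(0,0)$ is Hurwitz and $\eps\le\eps_1$, then for every $T\in[\bar\tau,\infty]$,
\[
E_\theta(\eps,\bar\tau,\delta/C^2)\le E^*(\eps,T,\delta)\le E_\theta(\eps,\bar\tau,\delta).
\]
\item \emph{Tracking.} If the controller is observable on $X$, then the estimate \eqref{eq:central} satisfies
\[
|\hat x_c(t)-x_c(t)|\le\hat\beta\big(\delta/(\eps\tau)^\ell,t\big),\quad t\ge0.
\]
Otherwise, no strategy with budget $(\eps,\tau)$ meets Objective \ref{ob:est} with $K<K_0$, even for $\delta=0$. \hfill$\Box$
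\end{enumerate}
\end{thm}

\begin{proof}
Part (i) was shown above. Choose $C\ge\max\{1,C_1,2/c_\theta\}$, and also $C\ge C_2$ in the Hurwitz case.

(ii) The sensor values of two states $x,x'\in X(r)$ differ by at most $2\delta$ at each $t_j$. By Proposition \ref{prop:sep}(b),
\begin{equation} \label{eq:diam}
D_{\eps,\tau}(x,x')\le C\delta,\quad x,x'\in X(r).
\end{equation}
The error of \eqref{eq:central} is at most half the diameter of $\phi_c(t,X(r),a_\theta)$. Taking $t=0$ gives the upper bound.

For the lower bound, take any strategy and a pair $x,x'$ attaining $\omega_{\eps,\tau}(\delta/C)$. Let $r$ be $0$-compatible with $x$. Apply Proposition \ref{prop:sep}(a) to the signal $a[r]$. It shows that the same record is $\delta$-compatible with $x'$. The strategy returns one estimate for both states, so its error is at least $|x_c-x_c'|/2$.

(iii) The same argument with \eqref{eq:forever} gives $E^*(\eps,T,\delta)\ge\frac12\omega_{\eps,\bar\tau}(\delta/C)$. By (ii), this is at least $E_\theta(\eps,\bar\tau,\delta/C^2)$. The other inequality holds because the staircase strategy fits the budget $(\eps,T)$.

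(iv) Define a pseudometric on $X$ by
\[
\mathsf{d}(x,x')=\sup|\phi_c(t,x,a)-\phi_c(t,x',a)|,
\]
with the supremum over $t\ge0$ and $a\in\cA(\bar\eps,\bar\tau)$. It is continuous by \eqref{eq:incr}. Suppose that the controller is observable and $D_{\bar\eps,\bar\tau}(x,x')=0$. Then $x\sim x'$ by Lemma \ref{lem:linear}, so $x_c=x_c'$. By Remark \ref{rem:indist}, both controllers receive the same $y$, and hence $\mathsf{d}(x,x')=0$. Compactness of $X\times X$ now gives $\gamma\in\mathcal{K}_\infty$ with $\mathsf{d}\le\gamma(D_{\bar\eps,\bar\tau})$.

From \eqref{eq:D}, $D_{\bar\eps,\bar\tau}\le(\bar\eps\bar\tau)^\ell(\eps\tau)^{-\ell}D_{\eps,\tau}$. By \eqref{eq:diam}, the tracking error is therefore at most $\gamma(C(\bar\eps\bar\tau)^\ell\delta/(\eps\tau)^\ell)$. By \eqref{eq:incr}, it is also at most $\beta(2\Delta_x,t)$. The geometric mean of these two bounds defines $\hat\beta$.

If the controller is not observable, take $x\sim x'$ in $X$ with $x_c\ne x_c'$. For any strategy, a record that is $0$-compatible with $x$ is $0$-compatible with $x'$, and both controllers receive the same $y$. Let $L$ be a Lipschitz constant of $f_c$ on the compact set of values of $(x_c,y)$ allowed by $S$ and $\bar\eps$. Gronwall's inequality, applied backwards to \eqref{eq:controller}, shows that the controller states at time $\tau$ differ by at least $2K_0:=e^{-L\bar\tau}|x_c-x_c'|$.
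\end{proof}

With exact readings and an observable controller, an arbitrarily weak and short probe thus reveals $x_c(t)$ exactly for all $t\ge\tau$. This qualitative fact is in line with \cite{sussmann}. The main content of the theorem lies in the uniform bounds (ii) and (iii).

\begin{rem}
The choice of time $0$ in $E^*$ is not essential for (ii). The pairs used in both halves of its proof have signals $y$ that differ by $O(\delta)$ on $[0,\tau]$, by Proposition \ref{prop:sep}(a). Applying Gronwall's inequality to \eqref{eq:controller} in both directions, the same bounds hold for the error at time $\tau$, up to a constant factor and an additive term $O(\tau\delta)$. \hfill$\Box$
\end{rem}

For a fixed accuracy, the trade-off reduces to finitely many monomials. Given $K\in(0,\Delta_x]$, let $\delta_K(\eps,\tau)$ be the supremum of the noise levels with $E^*(\eps,\tau,\delta)<K$. Let $\Pi_K$ be the set of pairs in $X\times X$ with $|x_c-x_c'|\ge2K$. Let $\cW(x,x')$ be the set of $w\in\cW_\ell$ with $L_wh(x)\ne L_wh(x')$. A supremum or maximum over the empty set is zero.

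\begin{cor}[Tolerable noise] \label{cor:noise}
Under the hypotheses of Theorem \ref{thm:main}, for fixed $K$ and all $\eps\in(0,\bar\eps]$, $\tau\in(0,\bar\tau]$,
\begin{equation} \label{eq:minmax}
\delta_K(\eps,\tau)\asymp\min_{(x,x')\in\Pi_K}\ \max_{w\in\cW(x,x')}\tau^{|w|}\eps^{\|w\|}.
\end{equation}
\hfill$\Box$
\end{cor}

\begin{proof}
Let $\mu=\min_{\Pi_K}D_{\eps,\tau}$. Then $\omega_{\eps,\tau}(s)<2K$ if and only if $s<\mu$, so Theorem \ref{thm:main}(ii) gives $\mu/C\le\delta_K\le C\mu$. The differences in \eqref{eq:D} are bounded, so $\mu$ is at most a constant times the right side of \eqref{eq:minmax}. Conversely, each $(x,x')\in\Pi_K$ has a neighbourhood on which the differences indexed by $\cW(x,x')$ are bounded away from zero. These neighbourhoods do not depend on $\eps,\tau$, and a finite subcover gives the reverse inequality.
\end{proof}

\begin{cor}[Robustly observable analytic loops] \label{cor:ro}
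Under the hypotheses of Theorem \ref{thm:main}, $q$-robust observability implies that the controller is observable on $X$. If, in addition, $f$ is affine in $y$, then for each $\theta\in\Theta_0$ there is $C'$ such that
\begin{equation} \label{eq:rate}
E_\theta(\eps,\tau,\delta)\le\tfrac12\rho\big(C'\delta/(\eps\tau)^q\big)
\end{equation}
for all $\eps\in(0,\bar\eps]$, $\tau\in(0,\bar\tau]$ and $\delta\ge0$. \hfill$\Box$
\end{cor}

\begin{proof}
Let $x\sim x'$ in $X$, and apply $a=y^*-\eta^*(\cdot,x)$ to both states for a short time. By Remark \ref{rem:indist}, both loops receive $y=y^*$ and have the same sensor values. Hence $Y(x)=Y(x')$ and $x=x'$.

In the affine case, $F=F_0+\sum_ia_iF_{e_i}$, where the $e_i$ are the unit multi-indices. Along $\dot x=f(x,y^*)$ we have
\[
\tfrac{d}{dt}L_wh=L_{0w}h+\textstyle\sum_i(y_i^*-h_i)L_{e_iw}h.
\]
By induction, $Y(x)$ is a fixed polynomial in the values $L_wh(x)$ with $\|w\|\le|w|\le q$. The last claim of Lemma \ref{lem:linear} then bounds $|Y(x)-Y(x')|$ by a constant times $(\eps\tau)^{-q}D_{\eps,\tau}(x,x')$. Now use \eqref{eq:ro} and Theorem \ref{thm:main}(ii).
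\end{proof}

The adversary in Corollary \ref{cor:ro} does not need to know $y^*$ or $q$. We close with three examples on sharpness and on the role of the hypotheses.

\begin{exmp}[The rate \eqref{eq:rate} is sharp] \label{ex:sharp}
Take the plant $\dot x_i=-x_i+u_1x_{i+1}$ for $i<q$, $\dot x_q=-x_q+u_2$, with $h=x_1$. Take the controller $\dot x_c=-x_c$, $u=(y,yx_c)$, and write $x_{q+1}=x_c$. Then $f(x,y)=-x+yJx$, where $Jx=(x_2,\dots,x_{q+1},0)$. Assumption \ref{as:stable} holds with $\Delta_x=1/2$, and the linearisation is $\dot x=-x$. For $y^*=1$ the system is linear and observable, so the loop is $q$-robustly observable with linear $\rho$.

Here $F_0=-x+x_1Jx$ and $F_1=Jx$. Give $x_i$ the degree $q+1-i$. Then $h$ has degree $q$, $L_{F_1}$ lowers degrees by one, and $L_{F_0}$ does not lower them. Hence $L_wh$ vanishes on the $x_c$-axis unless $|w|\ge\|w\|\ge q$. For $x'$ on that axis, $D_{\eps,\tau}(0,x')=O((\eps\tau)^q|x'|)$. Together with Theorem \ref{thm:main} and \eqref{eq:rate}, this gives
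\begin{align*}
E^*(\eps,\tau,\delta)&\asymp\min\{1,\delta/(\eps\tau)^q\}, &&\eps\le\bar\eps,\ \tau\le\bar\tau,\\
E^*(\eps,\infty,\delta)&\asymp\min\{1,\delta/\eps^q\}, &&\eps\le\eps_1.
\end{align*}
Adding an uncoupled, exponentially stable linear plant state destroys robust observability, so that \cite[Theorem 1]{chong} no longer applies. The controller remains observable and these laws are unchanged. \hfill$\Box$
\end{exmp}

\begin{exmp}[Smoothness is not enough]
In the control law of Example \ref{ex:sharp}, replace $y$ by $\chi(y)$, where $\chi$ is smooth, vanishes on $[-3/4,3/4]$ and has $\chi(1)=1$. The loop is still stable and $q$-robustly observable. Every attack of amplitude at most $1/4$ leaves $\dot x=-x$ and reveals nothing about $x_c$. Thus the probe in Proposition \ref{prop:robust} cannot in general have small amplitude. \hfill$\Box$
\end{exmp}

\begin{exmp}[Asymptotic stability does not imply \eqref{eq:forever}]
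Take $\dot x_p=-x_p+u$ and $h=x_p$, with the controller $\dot c_1=-c_1^3+y$, $\dot c_2=-c_2^3$, $u=c_1c_2$. The loop is a cascade of locally asymptotically stable systems, so Assumption \ref{as:stable} holds for small $\Delta_x$. Let $x=0$ and $x'=(0,0,\Delta_x)$. The sensor value from $x$ is zero under every attack, and that from $x'$ is zero for $a=0$. Hence $D_{\eps,\bar\tau}(x,x')=O(\eps)$.

Now apply $a\equiv\eps$ from $x'$. The derivatives $(P,Q)$ of $(x_p,c_1)$ with respect to $\eps$ at $\eps=0$ start at zero and satisfy $\dot P=-P+c_2Q$, $\dot Q=P+1$. Thus $P\ge0$ and $Q\ge t$. Since $c_2(t)\sqrt{2t}\to1$, we get $P(t)\to\infty$, which contradicts \eqref{eq:forever}. \hfill$\Box$
\end{exmp}

\section{Conclusion and future work} \label{sec:conclude}

For stable analytic loops and safe budgets, the weighted Lie derivatives in \eqref{eq:D} determine what a sensor attack can learn about the controller, up to a constant factor in the noise level. One random staircase achieves this. With a Hurwitz linearisation and small amplitudes, probing beyond a fixed duration gains only another constant factor. For the operator, Corollary \ref{cor:noise} gives the order of the worst-case reading error that protects the controller against a given budget. Explicit bounds on $\ell$ and $C$, efficient estimators, and budgets defined by statistical detectors are left for future work.

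\appendix

\subsection{Proof of Lemma \ref{lem:safe}}
The set $\mathcal{R}$ is open, and attraction is uniform on its compact subsets. Hence the closure $S_0$ of the attack-free orbits from $X$ is a compact subset of $\mathcal{R}$. Take a compact neighbourhood $S_1\subset\mathcal{R}$ of $S_0$, and a Lipschitz constant $L$ of $F$ for $x\in S_1$ and $|a|\le\max\{1,\bar\eps\}$. On $[0,\bar\tau]$, until it leaves $S_1$, an attacked solution stays within $L\bar\eps\bar\tau e^{L\bar\tau}$ of the attack-free one. When either parameter is small enough, it cannot leave. This proves the first claim.

For a safe budget, uniform attraction after time $\bar\tau$ gives a continuous positive function $b$, decreasing to zero, with $|\phi(t,x,a)|\le b(t)$ for all admissible $x$ and $a$. Put $S=\{x:|x|\le b(0)\}$, and now let $L\ge1$ be a Lipschitz constant of $F$ for $x\in S$ and $|a|\le\bar\eps$. With $s=|x-x'|+\|a-a'\|_1$, the left side of \eqref{eq:incr} is at most $\min\{Le^{Lt}s,2b(t)\}$. The supremum of this over $t$ is bounded, nondecreasing in $s$, and tends to zero with $s$. It is therefore at most $\gamma(s)$ for some $\gamma\in\mathcal{K}_\infty$. Take $\beta(s,t)=\sqrt{2\gamma(s)b(t)}$. \hfill$\Box$

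\subsection{Proof of Proposition \ref{prop:robust}}
For small $\tau_0\le t^*$, the solutions of $\dot x=f(x,y^*)$ from $X$ stay in $\{|x|\le\Delta_x+1\}$ on $[0,\tau_0]$. Overwriting the sensor amounts to the attack $a_x=y^*-\eta^*(\cdot,x)$ on $[0,\tau)$, which is bounded by a constant $\bar\eps$. Reduce $\tau_0$ so that $(\bar\eps,\tau_0)$ is safe. Then \eqref{eq:incr} gives \eqref{eq:ro_stealth}.

Let $e(t)=\eta^*(t,x(0))-\eta^*(t,\hat x_0)$, and let $p$ be its Taylor polynomial of degree $q$ at zero. By \eqref{eq:fit} and the bound on $e^{(q+1)}$,
\[
|p(j\tau/q)|\le2\delta+O(\tau^{q+1}),\quad j=0,\dots,q.
\]
Inverting the Vandermonde matrix of the fixed nodes $j/q$ gives $\tau^k|e^{(k)}(0)|=O(\delta+\tau^{q+1})$ for $k\le q$. By \eqref{eq:ro},
\[
|x(0)-\hat x_0|\le\rho(C\tau+C\delta\tau^{-q}).
\]
Gronwall's inequality gives $\|a_x-a_{x'}\|_1=O(|x-x'|)$ on $X$, uniformly in $\tau\le\tau_0$. Now \eqref{eq:incr} yields \eqref{eq:ro_est}, after enlarging $C$. \hfill$\Box$

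\subsection{Proof of Lemma \ref{lem:linear}}
We first record a standard consequence of (P1). Let $T_p^kg$ be the Taylor polynomial of $g$ of degree $k$ at $p$. For a box $B'$ and an ideal $\mathcal{J}\subset\cO(B')$,
\begin{equation} \label{eq:jets}
g\in\mathcal{J}\iff T_p^kg\in T_p^k\mathcal{J}\ \text{ for all }p\in B',\ k\ge0.
\end{equation}
To see this, note that an ideal with no common zero in $B'$ contains, by compactness, a sum of squares that is positive on $B'$. This is a unit. So the maximal ideals are the ideals $\mathfrak{m}_p$ of functions vanishing at a point $p\in B'$. As $B'$ is convex, Taylor's formula with integral remainder shows that $T_p^kg=0$ implies $g\in\mathfrak{m}_p^{k+1}$. The right side of \eqref{eq:jets} thus gives $g\in\mathcal{J}+\mathfrak{m}_p^{k+1}$ for all $p$ and $k$. By (P1) and Krull's intersection theorem, $g$ lies in the localisation of $\mathcal{J}$ at every maximal ideal, so $g\in\mathcal{J}$. The converse is immediate.

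Let $\mathcal{I}\subset\cO(B)$ be generated by the entries of all $\Lambda_w$. By (P1), the entries of $\Lambda$ generate $\mathcal{I}$ for some $\ell$. This proves the last claim of the lemma.

Let $g(z,v)$ be an entry of the left side of \eqref{eq:linear}. By \eqref{eq:shift}, $\partial_v^\alpha g(\cdot,0)\in\mathcal{I}$ for every $\alpha$. Fix $(z_0,v_0)\in B\times V$ and $k$. The map $v\mapsto T_{z_0}^kg(\cdot,v)$ is analytic on $\R^m$, with values in a finite-dimensional space. All its Taylor coefficients at zero lie in the linear subspace $T_{z_0}^k\mathcal{I}$. By analytic continuation, all its values and derivatives lie there too. We can therefore choose $g_\alpha\in\mathcal{I}$ with
\[
T_{z_0}^kg_\alpha=T_{z_0}^k\partial_v^\alpha g(\cdot,v_0)/\alpha!.
\]
The function $\sum_{\|\alpha\|\le k}g_\alpha(z)(v-v_0)^\alpha$ has the same Taylor polynomial of degree $k$ at $(z_0,v_0)$ as $g$. It belongs to the ideal of $\cO(B\times V)$ generated by the entries of $\Lambda$. By \eqref{eq:jets}, so does $g$, which proves \eqref{eq:linear}. \hfill$\Box$

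\subsection{Proof of Lemma \ref{lem:generic}}

\emph{Step 1: the lifted system.} Let $\xi=(\xi_w)_{w\in\cW_\ell}$ have the same size as $\Lambda$. For $p=(z,\xi)$ with $z\in\operatorname{int}B$, put
\[
\widehat G(p,v)=\big(G(z,v),A(z,v)\xi\big).
\]
Let $\pi(p)$ be the block of $\xi$ for the empty word. Put $\widehat G_\alpha=\partial_v^\alpha\widehat G(\cdot,0)/\alpha!$, and let $\widehat L_w$ be the iterated Lie derivative along these fields. Define
\begin{align*}
\mathcal{C}&=\operatorname{cl}\{(z,\lambda\Lambda(z)):z\in\operatorname{int}B,\ \lambda\in\R\},\\
\Gamma&=\operatorname{cl}\{(z,\Lambda(z)/|\Lambda(z)|):z\in Z,\ \Lambda(z)\ne0\}.
\end{align*}
By (P2), these sets are definable, with $\dim\mathcal{C}\le d+1$ and $\dim\Gamma\le d$. The set $\Gamma$ is compact and $|\xi|=1$ on it. If $\Gamma$ is empty the lemma is trivial, so assume that it is not.

By \eqref{eq:linear}, each map $z\mapsto(z,\lambda\Lambda(z))$ carries $G(\cdot,v)$ to $\widehat G(\cdot,v)$, and hence $G_\alpha$ to $\widehat G_\alpha$. It pulls $\pi$ back to $\lambda H$. So \eqref{eq:shift} gives $(\widehat L_w\pi)(z,\lambda\Lambda(z))=\lambda\Lambda_w(z)$. By continuity,
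\begin{equation} \label{eq:readout}
\widehat L_w\pi(p)=\xi_w,\quad w\in\cW_\ell,
\end{equation}
at every $p=(z,\xi)\in\mathcal{C}$ with $z\in\operatorname{int}B$.

For $p_0=(z_0,\xi_0)$ with $z_0\in Z$, let $p_j$ be the result of flowing from $p_{j-1}$ along $\widehat G(\cdot,v_j)$ for time $s_j$. These flows exist for all $\theta\in\operatorname{cl}\Theta$, because $z$ stays in a compact subset of $\operatorname{int}B$ and $\xi$ obeys a linear equation. Each $p_j$ is analytic in $(p_0,\theta)$ near the box $Z\times\{|\xi|\le1\}\times\operatorname{cl}\Theta$.

If $p_0\in\Gamma$, then $p_j\in\mathcal{C}$, by invariance of the graphs of $\lambda\Lambda$ and continuity. Moreover, the $\xi$-component of $p_j$ is nonzero, since it solves a linear equation with nonzero initial value.

\emph{Step 2: the exceptional set.} Let $\Theta_1$ be the set of $\theta\in\Theta$ for which some $p_0\in\Gamma$ satisfies
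\begin{equation} \label{eq:bad}
\pi(p_1)=\dots=\pi(p_N)=0.
\end{equation}
It is definable, and it is closed in $\Theta$ because $\Gamma$ is compact. For $\theta\in\Theta_0:=\Theta\setminus\Theta_1$, the number
\[
c_\theta:=\min_{p_0\in\Gamma}\ \max_{1\le j\le N}|\pi(p_j)|
\]
is positive. If $\Lambda(z(0))\ne0$, take the point $p_0=(z(0),\Lambda(z(0))/|\Lambda(z(0))|)$. Then $\pi(p_j)=H(z(\sigma_j))/|\Lambda(z(0))|$, which gives the required inequality. If $\Lambda(z(0))=0$, the inequality is trivial.

By (P2), it remains to show that $\Theta_1$ has empty interior. Suppose otherwise. Then (P2) gives a nonempty open set $U\subset\Theta$ and a $C^1$ map $p_0:U\to\Gamma$ for which \eqref{eq:bad} holds throughout $U$. Each $p_j$ is now a $C^1$ function of $\theta\in U$. Shrink $U$ so that all the maps $p_j$, $(p_{j-1},\theta_j)$ and $(p_j,\theta_j)$ have constant rank.

\emph{Step 3: a dimension count.} At a point of $U$, let $P_j$ be the span of the differentials of the entries of $p_j$. Let $Q_j$ be the span of the differentials of the $m+1$ entries of $\theta_j$. The cotangent space is $Q_1\oplus\dots\oplus Q_N$. Since $p_0\in\Gamma$ and $p_N\in\mathcal{C}$, we have $\dim P_0\le d$ and $\dim P_N\le d+1$. Flowing forwards or backwards expresses each of $p_{j-1},p_j$ in terms of the other and $\theta_j$, so
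\begin{equation} \label{eq:PQ}
P_{j-1}+Q_j=P_j+Q_j.
\end{equation}
The numbers
\[
b_j=\dim(P_{j-1}\cap Q_j),\qquad b_j'=\dim(P_j\cap Q_j)
\]
are constant on $U$.

Put $M_j=P_0+Q_1+\dots+Q_j$. By \eqref{eq:PQ}, $P_{j-1}\subset M_{j-1}$. Hence
\[
\dim M_j\le\dim M_{j-1}+m+1-b_j.
\]
As $\dim M_N=N(m+1)$, summing gives $\sum_jb_j\le\dim P_0\le d$. The same argument, started from $P_N$ and run backwards, gives $\sum_jb_j'\le d+1$. Since $N=2d+2$, there is an index $j$ with $b_j=b_j'=0$.

\emph{Step 4: a contradiction.} Fix this $j$. By the constant rank theorem, after shrinking $U$, the map $p_j$ is a submersion onto a $C^1$ submanifold $W\subset\mathcal{C}$. By \eqref{eq:bad}, $\pi=0$ on $W$.

Since $b_j=0$, at each point of $U$ there is a tangent vector on which $dp_{j-1}=0$, $dv_j=0$ and $ds_j=1$. Its image under $dp_j$ is $\widehat G(p_j,v_j)$, which is therefore tangent to $W$.

Since $b_j'=0$, the map $(p_j,v_j):U\to W\times\R^m$ is a submersion. Its image contains a product $W'\times V'$ of nonempty open subsets of $W$ and $\R^m$. For each $p\in W'$, the analytic map $v\mapsto\widehat G(p,v)$ thus takes values in the tangent space of $W$ at $p$ for $v\in V'$, and hence for all $v\in V$. So every $\widehat G_\alpha$ is tangent to $W'$.

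As $\pi$ vanishes on $W'$, so does every $\widehat L_w\pi$, by induction on $|w|$. By \eqref{eq:readout}, $\xi=0$ on $W'$. This contradicts the last sentence of Step 1. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:forever}}
We bound the output differences on one complex neighbourhood, uniformly over inputs and times, and then divide them by $\Lambda$. The second step is a form of Cartan's bounded division theorem \cite{gunning}, which we prove in the version needed.

\emph{Step 1: a uniform complex bound.} Let $S_0\subset S$ be the closure of the attack-free orbits from $X$. Choose $\nu>0$ such that $F$ and $h$ extend to bounded, Lipschitz, holomorphic maps on the complex $\nu$-neighbourhoods of $S_0\times\{0\}$ and $S_0$. Reduce $\nu$ so that $(x,x',\eps,\bar\tau)\in\operatorname{int}B$ whenever $x,x'$ are real and within $\nu$ of $S_0$, and $\eps\in[0,\bar\eps]$.

Let $A_0=\partial_xF(0,0)$ and let $P>0$ solve $PA_0+A_0^\top P=-I$. Along complex solutions near the origin,
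\[
\tfrac{d}{dt}(x^*Px)=-x^*x+O(|x|^3+|x||a|).
\]
Hence there are an ellipsoid $\mathcal{E}=\{x\in\mathbb{C}^n:x^*Px\le c\}$ within $\nu/2$ of the origin and $\mu\in(0,\nu)$ such that $\mathcal{E}$ is forward invariant for all complex inputs with $|a|\le\mu$.

At some common time $T_0$, all attack-free solutions from $X$ lie in $\frac12\mathcal{E}$. Apply Gronwall's inequality on $[0,T_0]$ and reduce $\mu$. Then every complex solution that starts within $\mu$ of $X$, with $|a|\le\mu$, stays within $\nu/2$ of $S_0$ on $[0,T_0]$ and lies in $\mathcal{E}$ at time $T_0$. It therefore stays within $\nu/2$ of $S_0$ for all time.

Let $\Omega\subset\mathbb{C}^{2n+1}$ be the open set of $\zeta=(x,x',\eps)$ with $x,x'$ at distance less than $\mu$ from $X$ and $|\eps|<\mu$. Fix a measurable input $v$ in $V$ and a time $s\ge0$. Let $g_{v,s}(\zeta)$ be any entry of $H(z(s))$, where $z(0)=(\zeta,\bar\tau)$. By holomorphic dependence on initial data and parameters, $g_{v,s}$ is holomorphic on $\Omega$. By the preceding paragraph, it is bounded there by a constant independent of $v$ and $s$.

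\emph{Step 2: division by $\Lambda$.} Put $\eps_1=\min\{\mu/2,\bar\eps\}$ and $Z_1=X\times X\times[0,\eps_1]$. Let $\mathcal{J}\subset\cO(Z_1)$ be generated by the entries of $\Lambda(\cdot,\bar\tau)$. For real $\zeta$ near $Z_1$, the solution of \eqref{eq:G} stays in $\operatorname{int}B$. So \eqref{eq:linear} gives
\[
\Lambda(z(s))=\Xi_{v,s}(\zeta)\Lambda(\zeta,\bar\tau),
\]
where the transition matrix $\Xi_{v,s}$ is analytic near $Z_1$. Thus $g_{v,s}\in\mathcal{J}$.

Let $\mathcal{H}$ be the real vector space of bounded holomorphic functions on $\Omega$ that are real at real points and whose germs along $Z_1$ lie in $\mathcal{J}$. Give it the supremum norm. Taylor coefficients are continuous in this norm by Cauchy's estimates, so \eqref{eq:jets} shows that $\mathcal{H}$ is a Banach space.

Each $g\in\mathcal{H}$ satisfies $|g|\le C_g|\Lambda(\cdot,\bar\tau)|$ on $Z_1$ for some $C_g$. The continuous linear functionals
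\[
g\mapsto g(\zeta)/|\Lambda(\zeta,\bar\tau)|,\qquad\zeta\in Z_1,\ \Lambda(\zeta,\bar\tau)\ne0,
\]
are therefore pointwise bounded on $\mathcal{H}$. By the uniform boundedness principle, there is $C$ such that
\[
|g(\zeta)|\le C\,|\Lambda(\zeta,\bar\tau)|\sup_\Omega|g|,\quad g\in\mathcal{H},\ \zeta\in Z_1.
\]
At zeros of $\Lambda$ both sides vanish. Taking $g=g_{v,s}$ and using Step 1 completes the proof. \hfill$\Box$

\end{document}
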